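\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hV}{\widehat{V}}

\begin{document}

\title{A truthful approximation scheme for sharing the energy cost of a speed scaling processor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players submit jobs with public release times and workloads to one preemptive processor, which consumes power $s^\alpha$ at speed $s$. Their waiting costs are private. For every fixed $\alpha>1$ and $\eps>0$ we give a randomized polynomial time mechanism whose expected sum of energy and waiting costs is at most $1+\eps$ times the optimum. Its charges are nonnegative and always cover the energy. For linear waiting costs, with priorities from a known range, it is universally truthful, and its expected revenue is at most a constant times the expected energy. The constant depends only on $\alpha$, and no constant below $\alpha$ works for all $\eps$. For arbitrary waiting costs over a public list of delivery dates, the mechanism is truthful in expectation, and its expected revenue is at most a constant times the optimal social cost.
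\end{abstract}

\paragraph{keywords} speed scaling, cost sharing, truthful mechanisms, approximation schemes, flow time.

\section{Introduction}

A processor that runs faster serves its users sooner and consumes more energy. The standard model for this trade-off is due to Yao, Demers and Shenker~\cite{YDS}. When the processor is shared, only the users know what a delay costs them. The operator has to obtain this information, compute a good schedule, and pass the energy bill on to the users.

The problem is difficult even when all costs are known. For weighted completion time and energy, Megow and Verschae~\cite{MV} gave an approximation scheme for a common release time, and a $(2+\eps)$-approximation for arbitrary release times. For weighted flow time plus energy, constant ratios follow from online algorithms~\cite{BPS}, and NP-hardness is known when the power function is part of the input~\cite{AGHV}. At fixed speed there is an approximation scheme for weighted flow time~\cite{ARW}. For general costs and a common release time, the optimal cost can be matched with speed $1+\eps$~\cite{HMW}.

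D\"urr, Je\.z and V\'asquez introduced two strategic versions. In the first one~\cite{DJV1} the players choose deadlines. They showed that marginal cost sharing has pure Nash equilibria and overcharges by a factor of at most $\alpha$, but that the players have no dominant strategies. Antoniadis and Cristi~\cite{AC} later obtained a constant price of anarchy for general waiting costs. In the second version~\cite{DJV2} the players report their priorities, and the goal is a mechanism that is truthful, budget balanced up to a constant, and close to the social optimum. The mechanism of~\cite{DJV2} has the first two properties when all jobs are released together. However, it fixes the job order before reading the reports, and its guarantee does not hold against the best order.

In this paper we obtain all three properties in polynomial time, for arbitrary release times and with ratio $1+\eps$ (Theorem~\ref{thm:main}). The mechanism is randomized, and both the ratio and the bound on overcharging hold in expectation. We do not know of a published approximation scheme for this objective with release times, even without incentives.

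There are two obstacles. First, the Vickrey--Clarke--Groves (VCG) mechanism loses truthfulness when it is given an approximate optimum. We therefore construct a family of schedules, called \emph{plans}, that does not depend on the reports, contains an almost optimal schedule, and admits exact optimization. Second, a VCG charge is a difference of two optimal values, so the approximation error can be charged to each of the $n$ players. Even for exact optima, removing one player may rearrange the whole schedule. We show that the optimal schedules of \emph{all} subsets of players stay below one speed function of small energy. This allows us to control the charges by setting aside a few random players.

Optimizing over a fixed range of outcomes, or of lotteries, is an idea from~\cite{NR,DD}. Recovering costs by running VCG with a modified cost function appears in~\cite{DO}. We also use the shifting technique~\cite{HM}, the linear programming form of dynamic programs~\cite{MRC}, and the stopping time and good-$\lambda$ arguments of harmonic analysis~\cite{Stein}.

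\section{The model}

There is a set $N$ of $n$ players and a regulator. Player $j$ owns a job with a rational release time $r_j\ge0$ and a positive integer workload $w_j$, both public. Let $W=\sum_j w_j$. The regulator gives each job a deadline $d_j>r_j$, at which it is delivered, and a charge $b_j$. The \emph{window} of the job is $I_j=[r_j,d_j)$. The \emph{penalty} of the player is $f_j(d_j)+b_j$, where the waiting cost $f_j$ is private. We consider two kinds of waiting costs.
\begin{description}
\item[linear costs] Here $f_j(d)=p_j(d-r_j)$ for a rational priority $p_j\in[2^{-B},2^B]$, where $B$ is public. The variant $p_jd$ differs by a constant and is covered as well.
\item[tabulated costs] There is a public finite list of rational dates, the last of which exceeds all release times. Deadlines are dates, and $f_j$ is an arbitrary table of nonnegative rationals, one for each date after $r_j$.
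\end{description}

Running at speed $s(t)$ costs energy $\int s(t)^\alpha\,dt$, for a fixed rational $\alpha>1$. The regulator meets the deadlines with a preemptive schedule of minimum energy $E(d)$. Equivalently, $E(d)$ is the minimum of $\int(\sum_j x_j)^\alpha$ over rates $x_j(t)\ge0$ that vanish outside $I_j$ and satisfy $\int x_j\ge w_j$.

\begin{fact}[\cite{YDS}]\label{fact:yds}
A minimum energy schedule can be computed in polynomial time, and its speed $s$ is a step function. It executes each job $j$ at a constant speed $s_j$, and $s\ge s_j$ throughout $I_j$. In particular $E(d)=\sum_j w_js_j^{\alpha-1}$.
\end{fact}

As in~\cite{DJV1}, the \emph{effective social cost} is $\sum_jf_j(d_j)+E(d)$, and the \emph{utilitarian social cost} is the sum of the penalties. For $S\subseteq N$ and a weight $\omega\ge1$ let
\[
V_\omega(S)=\min_d\ \sum_{j\in S}f_j(d_j)+\omega E(d),\qquad \OPT=V_1(N),
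\]
where only the jobs of $S$ are scheduled.

We will only use weights $\omega\le2n$. For these there are public rationals $\tau,T>0$ of polynomial length such that every minimizer satisfies
\begin{equation}\label{eq:range}
r_j+\tau\le d_j\le T.
\end{equation}
For tabulated costs this is clear, and we let $T$ be the last date. For linear costs, windows of length $1$ cost at most $U=n2^B+2nW^\alpha$. Hence in a minimizer every window has length between $U^{-1/(\alpha-1)}$ and $2^BU$.

A mechanism maps reported costs to deadlines and charges. It is \emph{truthful in expectation} if reporting $f_j$ minimizes the expected penalty of player $j$, whatever the others report. It is \emph{universally truthful} if this holds for every fixed value of its random choices. Polynomial time refers to the input length and $B$, for fixed $\alpha$ and $\eps$. We assume that coins of rational bias can be tossed.

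\begin{theorem}\label{thm:main}
For every $\alpha>1$ there is a constant $c$ such that for every $\eps\in(0,1/2]$ some randomized polynomial time mechanism has the following properties.
\begin{description}
\item[truthfulness] It is universally truthful for linear costs, and truthful in expectation for tabulated costs.
\item[efficiency] The expected effective social cost is at most $(1+\eps)\OPT$.
\item[cost recovery] In every run the charges are nonnegative and $\sum_jb_j\ge E(d)$.
\item[bounded overcharging] The expected utilitarian social cost is at most $c\cdot\OPT$. For linear costs, moreover, $\Ex[\sum_jb_j]\le c\,\Ex[E(d)]$.
\end{description}
\end{theorem}

The proof takes up the next three sections. We may assume that $\eps$ is rational. We will often use the following form of H\"older's inequality, for $x_g\ge0$:
\begin{equation}\label{eq:holder}
\Big(\sum_g x_g\Big)^\alpha\le\sum_g\omega_gx_g^\alpha\qquad\text{whenever }\sum_g\omega_g^{-1/(\alpha-1)}\le1.
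\end{equation}

\section{Plans}

A plan is a tree of coarse schedules. Each of them has few pending deadlines at any time, and leaves the finer decisions in certain intervals, its holes, to its children. A job may be scheduled by both a parent and a child. This wastes energy, but it makes the two scheduling problems independent.

\subsection{Definition}

Plans have four parameters, to be fixed in Section~\ref{sec:structure}: a rational $\eta\in(0,1)$, a power of two $\Lambda\ge2$, an integer $K$, and an integer $P=O(n)$. The first three are constants.

A \emph{label} is a number $2^i/(\Lambda^2T)$, for an integer $i\ge0$, that is at most $2\Lambda W/\tau$. The labels with $i<\log_2\Lambda$ are the \emph{root labels}. The \emph{mesh} of an interval $Q$ is the smallest number $h$ of the form $2^iT$, $i\in\mathbb Z$, with $|Q|\le Ph$. A \emph{frame} $(Q,\lambda)$ consists of a label $\lambda$ and a half-open interval $Q$ whose endpoints are multiples of its mesh $h$. Thus $Q$ is divided into $q$ \emph{slots} of length $h$, where $P/2<q\le P$. In this frame, job $j$ consists of $\lceil w_j/(\lambda h)\rceil$ \emph{units}, each with workload $\lambda h$.

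A \emph{layer} on this frame, for a job set $S$, consists of the following choices.
\begin{enumerate}
\item[(i)] There are disjoint intervals called \emph{holes}. Each is a union of slots and contains the release time of some job of $N$. We write $H(j)$ for the hole containing $r_j$, and put $H(j)=\emptyset$ if there is none.
\item[(ii)] Each job of $S$ released in $Q$ is \emph{accepted} or \emph{passed}. An accepted job has a \emph{due date} $D_j$, which is a slot boundary. Its units are placed in slots after the one containing $r_j$ and before $D_j$. For a passed job nothing is placed, and $D_j$ is the end of $Q$.
\item[(iii)] Each slot receives at most $3\Lambda$ units.
\item[(iv)] For each slot, the accepted jobs for which $[r_j,D_j)$ meets the slot have at most $2K+1$ distinct due dates.
\end{enumerate}
The \emph{piece} of job $j$ in this layer is $[r_j,D_j)\setminus H(j)$.

A \emph{plan} for $S$ has a layer on $([0,2T),\lambda_0)$ for some root label $\lambda_0$. For each hole $H$ of one of its layers, with label $\lambda$, it has a child layer on $(H,\Lambda\lambda)$. Here $\Lambda\lambda$ must be a label. The mesh of $H$ divides that of its parent, so this is again a frame. The pieces of a job are disjoint, and their union is its \emph{waiting set} $Z_j$. We require that $T\notin Z_j$ for all $j\in S$.

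Finally we put a price on work. Let $\Gamma=\alpha(6/\eta)^{\alpha-1}$. A slot that holds $u$ units in a layer with label $\lambda$ runs at speed $u\lambda$. The price per amount of work in this slot is
\[
(1-\eta)^{1-\alpha}(u\lambda)^{\alpha-1}\ \text{ outside the holes},\qquad \Gamma(\Lambda\lambda)^{\alpha-1}\ \text{ inside the holes},
\]
rounded up to an integer power of $1+\eta$ to make it rational. Let $e_j$ be the total price of the units of job $j$ in all layers, and let $\hE=\sum_je_j$. None of this depends on the waiting costs.

\begin{lemma}\label{lem:sound}
Consider a plan for $S$.
\begin{enumerate}
\item[(a)] Every job is accepted in some layer. If $C_j$ is its due date in the deepest such layer, then $[r_j,C_j)\subseteq Z_j$, $C_j\le T$, and $E(C)\le\hE$.
\item[(b)] Deleting job $j$ gives a plan for $S\setminus\{j\}$ in which the other waiting sets are unchanged and the price is at most $\hE-e_j$.
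\end{enumerate}
\end{lemma}

\begin{proof}
The frames containing $r_j$ form a chain. If $j$ is passed in a frame and in all deeper ones, then its pieces cover the time from $r_j$ to the end of that frame. Since $T\notin Z_j$, some layer accepts $j$. For the deepest such layer, the deeper pieces cover $[r_j,C_j)\cap H(j)$ and its own piece covers the rest of $[r_j,C_j)$. This also gives $C_j\le T$.

Running all layers simultaneously meets the deadlines $C$. Let the frames containing a time $t$ have labels $\lambda_0<\dots<\lambda_k$, and speeds $x_0,\dots,x_k$ at $t$. Then $t$ lies in a hole of each of them except the last. By (iii), $x_0+\dots+x_i\le6\Lambda\lambda_i$. Convexity gives $(\sum_{i<k}x_i)^\alpha\le\sum_{i<k}\alpha x_i(6\Lambda\lambda_i)^{\alpha-1}$. By \eqref{eq:holder}, the power at time $t$ is therefore at most
\[
(1-\eta)^{1-\alpha}x_k^\alpha+\sum_{i<k}\Gamma(\Lambda\lambda_i)^{\alpha-1}x_i .
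\]
Integrating proves (a). Part (b) holds because removing units preserves (i)--(iv) and does not raise any price.
\end{proof}

\subsection{Generating plans}

We describe plans by an acyclic system of \emph{states} and \emph{moves}. A move leaves one state and calls at most two states. A \emph{derivation} is a tree obtained by choosing a move at a given start state, and then at every state that is called.

\begin{lemma}\label{lem:dp}
For every $S$ one can construct in polynomial time such a system, in which each move carries a price and at most one piece. Every plan corresponds to a derivation with the same pieces and total price, and conversely. Derivations have polynomial size.
\end{lemma}

\begin{proof}
There are polynomially many labels, and their number bounds the depth of a plan. From a frame to its child the mesh shrinks by a factor of at most $P$, so there are polynomially many meshes. For a given mesh, at most $P^2$ intervals of frames contain a given release time. Hence only polynomially many frames can occur. A single plan has at most $n$ frames at each depth.

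The first move chooses the root label. A layer is then generated from left to right. The state records the frame, the current slot, the progress within that slot, and the end of the current hole, if any. It also lists the due dates counted in (iv), each with its number of units that are still to be placed. The list has at most $2K+1$ entries, and each number is at most $3\Lambda P$. So there are polynomially many states.

In each slot the moves do the following, in order.
\begin{itemize}
\item Outside a hole, a move may open one. It chooses the end of the hole and also calls the first state of the child frame.
\item A move chooses how many waiting units of each due date to place in the slot, and carries their price.
\item For each job released in the slot, a move passes it or accepts it with some due date. This move carries the piece of the job, and is forbidden if the piece contains $T$.
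\item A move leaves the slot. This requires that no unit due at the end of the slot remains.
\end{itemize}
Every plan is generated in this way. Conversely, a derivation gives a plan if the units placed for each due date are attributed to its jobs in order of release.
\end{proof}

\subsection{Plans are almost optimal}\label{sec:structure}

\begin{theorem}\label{thm:structure}
For every $\delta>0$ the parameters can be chosen so that the following holds. For every $S$ and all deadlines $d$ satisfying \eqref{eq:range}, there is a plan for $S$ with $Z_j\subseteq[r_j,d_j)$ for all $j\in S$ and $\hE\le(1+\delta)E(d)$.
\end{theorem}

The proof has two steps. We first show that slow jobs can be given earlier deadlines, of which only a bounded number are pending on average. We then cover everything else by holes. Put
\[
m=8\Lambda,\qquad \theta=\frac1{4\log_2(2m)},\qquad K_0=\frac{3m^2\Lambda}{\theta}.
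\]

\begin{lemma}\label{lem:batch}
Let $A$ be a set of jobs with real workloads and windows in $[0,q)$, where $q$ is an integer. Suppose that they can be scheduled with a speed function $s_0\le\Lambda$ that vanishes outside $[0,q)$. Then there is $A'\subseteq A$, with $w_j<m\Lambda$ for all $j\in A\setminus A'$, and there are integers $r_j<a_j<d'_j\le d_j$ for $j\in A'$, such that the following hold.
\begin{enumerate}
\item[(a)] For every interval $J$ with integer endpoints, the jobs of $A'$ with $[a_j,d'_j)\subseteq J$ have total workload at most $\int_Js_0+|J|$.
\item[(b)] Let $\nu(t)$ be the number of distinct values $d'_j$ among the jobs of $A'$ for which $[r_j,d'_j)$ meets $[t,t+1)$. Then $\sum_{t=0}^{q-1}\nu(t)\le K_0q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_j$ be the number of the form $2^i$, $i\in\mathbb Z$, with $m\ell_j\le|I_j|<2m\ell_j$. A \emph{cell} is an interval $[a,a+\ell)$, where $\ell\ge1$ is a power of two and $a$ is a multiple of $\ell$. We go through the cells by decreasing length, starting from $\max_j\ell_j$. The \emph{candidates} of a cell of length $\ell$ are the jobs that are released in it, have $\ell_j\ge\ell$, and are not yet in a batch. If their total workload is at least $\theta\ell$, then they form the \emph{batch} of this cell.

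Let $A'$ be the union of the batches. Any other job either has $\ell_j<1$, and so $w_j\le\Lambda|I_j|<m\Lambda$, or was a candidate of a cell of length $1$ without a batch, and so $w_j<\theta$.

For a job in the batch of $[a,a+\ell)$, put $a_j=a+\ell$. Let $d'_j$ be the largest multiple of $\ell$ not exceeding $\min\{d_j,\,a+(2m+1)\ell\}$. Since $d_j\ge a+m\ell$, we have $d'_j-a_j\ge(m-1)\ell$.

This batch has at most $m+2$ values $d'_j$, and it affects $\nu$ on at most $(2m+1)\ell$ slots. It therefore adds at most $3m^2\ell$ to $\sum_t\nu(t)$. The cells that have a batch have total length at most $\Lambda q/\theta$. This proves (b).

For (a), let $J=[x,y)$, and let $L\ge1$ be the largest power of two with $(m-1)L\le|J|$. If there is none, then no job is counted. A counted job belongs to the batch of a cell of length $\ell\le L$, and so it is released in $[x-L,y)$. There are two cases.
\begin{description}
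\item[Jobs with $\ell=\ell_j$ or $\ell_j\le L/m$:] If $\ell=\ell_j$, then $d_j<a+(2m+1)\ell$, and so $d_j<d'_j+\ell\le y+L$. If $\ell_j\le L/m$, then $d_j<r_j+2L<y+2L$. All these windows lie in $[x-L,y+2L)$. The total workload of these jobs is thus at most $\int_Js_0+3\Lambda L\le\int_Js_0+|J|/2$.
\item[Jobs with $\ell<\ell_j$ and $\ell_j>L/m$:] Let $\ell'=\min\{\ell_j,2L\}$. Then $\ell'>\ell$, so the job was a candidate of a cell of length $\ell'$ that formed no batch. The candidates of such a cell have workload less than $\theta\ell'$. The cells of length $\ell'$ that meet $[x-L,y)$ have total length at most $|J|+5L\le2|J|$. There are at most $\log_2(2m)$ possible values $\ell'\in(L/m,2L]$. The total workload of these jobs is thus at most $2\theta|J|\log_2(2m)=|J|/2$.
\end{description}
Adding the two bounds proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Assume $S\ne\emptyset$. Let $s$ be the speed of the minimum energy schedule for $d$, and write $E=E(d)$. Given $\Lambda$, put
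\[
\gamma=\Lambda^{-\alpha}/2,\qquad K=\lceil2K_0/\gamma\rceil,\qquad P=\lceil4n(m+2)/\gamma\rceil .
\]
We construct the plan from the root down. The root label, $\eta$ and $\Lambda$ are chosen at the end.

\paragraph{One layer.}
Consider a frame $(Q,\lambda)$. Rescale time and work so that $Q=[0,q)$, slots have length $1$, and units have workload $1$. Call a job \emph{inside} if $I_j\subseteq Q$. The other jobs released in $Q$ are passed. Their pieces lie in their windows.

Apply Lemma~\ref{lem:batch} to the inside jobs with $s_j\le\Lambda$, where $s_0\le s$ is the speed at which the given schedule processes them. Give slot $[t,t+1)$ the capacity $\lceil\int_t^{t+1}s_0\rceil+1$. Part (a) is then Hall's condition for placing $\lfloor w_j\rfloor$ units of each $j\in A'$ in $[a_j,d'_j)$. We place them.

All other units of inside jobs enter a first-in first-out queue, at the end of the slot in which their job is released. The queue places $\Lambda$ units in each slot of $Q$, or all its units if it has fewer. Every slot now holds at most $2\Lambda+1$ units, so (iii) holds. The inside jobs with $s_j>\Lambda$ have total workload at most $\Phi=\int_{Q\cap\{s>\Lambda\}}s$. Hence at most $\Phi+nm\Lambda$ units enter the queue. It places units in at most $\Phi/\Lambda+nm+n$ slots, since it runs empty at most $n$ times.

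\emph{Mark} a slot if an inside job is released in it, if the queue places a unit in it, or if $\nu>K$ on it. The number of marked slots is at most
\begin{equation}\label{eq:marks}
\Phi/\Lambda+n(m+2)+K_0q/K\le\Phi/\Lambda+\gamma q .
\end{equation}
The holes are those maximal runs of marked slots in which an inside job is released. So every inside job $j$ has a hole $H(j)$, and the queue places units of $j$ only in $H(j)$.

If $H(j)$ reaches the end of $Q$, then we pass $j$ and discard its units. Its piece is empty. Otherwise the queue is empty at the end of $H(j)$, and we accept $j$. Its due date is the end of $H(j)$, or $d'_j$ if $j\in A'$ and $d'_j$ is later. Its piece is again contained in $I_j$.

It remains to check (iv). If $[r_j,D_j)$ meets an unmarked slot and $j$ is accepted, then $D_j=d'_j$. So an unmarked slot has at most $K$ due dates. Now take a slot in a maximal marked run $[x,y)$, and an accepted job counted there. If $r_j<x$, then the job is also counted in the unmarked slot before the run. Otherwise $D_j=y$, or the job is also counted in the unmarked slot after the run. This gives at most $2K+1$ due dates.

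\paragraph{The total size of the frames.}
Return to the original scale. Let $\lambda_k=\Lambda^k\lambda_0$, and let $\mu_k$ be the total length of the frames at depth $k$. These frames are disjoint, so \eqref{eq:marks} gives
\begin{equation}\label{eq:rec}
\mu_{k+1}\le\gamma\mu_k+\frac1{\lambda_{k+1}}\int_{\{s>\lambda_{k+1}\}}s .
\end{equation}
We have $\lambda_0\mu_0\le1/\Lambda$, $\gamma\Lambda\le1/2$ and $\int s\le W$. By induction, $\lambda_k\mu_k\le2W$. A frame with a hole contains a window, so it has length at least $\tau$, and its label is at most $2W/\tau$. Hence every child receives a legal label, and the construction ends. All pieces lie in the windows. In particular $T\notin Z_j$, and we have a plan.

Let $X=\sum_k\lambda_k^\alpha\mu_k$. By \eqref{eq:rec},
\[
X\le2T\lambda_0^\alpha+\frac X2+\sum_{k\ge1}\lambda_k^{\alpha-1}\int_{\{s>\lambda_k\}}s .
\]
The first term is at most $E/\Lambda$, because $\lambda_0\le1/(2\Lambda T)$ and $E\ge T^{1-\alpha}$. Add up the last sum over all $\log_2\Lambda$ root labels. Each number $\lambda=2^i/(\Lambda^2T)$ then occurs at most once, and at every time $\sum_{\lambda<s}\lambda^{\alpha-1}\le s^{\alpha-1}/(1-2^{1-\alpha})$. So some root label gives
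\[
X\le\xi E,\qquad\text{where }\ \xi=\frac2\Lambda+\frac2{(1-2^{1-\alpha})\log_2\Lambda}.
\]

\paragraph{The price.}
In a slot outside its holes, a layer with label $\lambda$ has speed at most $\bar s+2\lambda$, where $\bar s$ is the average of $s$ on the slot. These slots are disjoint across all layers. By the inequalities of Jensen and Minkowski, the integral of $(\bar s+2\lambda)^\alpha$ over all of them is at most $(E^{1/\alpha}+2X^{1/\alpha})^\alpha$. The layers at depth $k$ place at most $3\lambda_{k+1}\mu_{k+1}$ work in their holes, at a price of at most $(1+\eta)\Gamma\lambda_{k+1}^{\alpha-1}$. Altogether,
\[
\hE\le(1+\eta)\Big((1-\eta)^{1-\alpha}(1+2\xi^{1/\alpha})^\alpha+3\Gamma\xi\Big)E .
\]
Choose $\eta$ so that $(1+\eta)(1-\eta)^{1-\alpha}<1+\delta$. Then choose $\Lambda$ so large, and hence $\xi$ so small, that the right hand side is at most $(1+\delta)E$.
\end{proof}

\section{Planned cost sharing}

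In this section we run VCG over plans. Fix $\delta>0$, a set $S$ of players, and a rational weight $\omega\in[1,2n]$. An \emph{outcome} for $S$ is defined as follows.
\begin{itemize}
\item For linear costs it is a plan, with the deadlines $d_j=r_j+|Z_j|$.
\item For tabulated costs it is a distribution over plans, together with a distribution of each deadline $d_j$, such that $\Pr[d_j>t]\ge\Pr[t\in Z_j]$ for every date $t$.
\end{itemize}
The \emph{value} of an outcome is $\sum_{j\in S}\Ex[f_j(d_j)]+\omega\Ex[\hE]$. Let $\hV_\omega(S)$ be the minimum value.

\begin{lemma}\label{lem:compute}
In polynomial time one can compute an outcome of minimum value, and draw a plan and deadlines according to it so that always $E(d)\le\hE$.
\end{lemma}

\begin{proof}
For linear costs the value is a sum over the moves of Lemma~\ref{lem:dp}, so dynamic programming minimizes it. By Lemma~\ref{lem:sound} we have $d_j\ge C_j$, and hence $E(d)\le\hE$.

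For tabulated costs, take a variable $\varphi_a\ge0$ for each move $a$. Require that the total of the moves leaving a state is $1$ for the start state, and otherwise equals the total of the moves calling it. For every distribution over derivations, the expected numbers of uses of the moves satisfy these equations. Conversely, given $\varphi$, choose at each state a move with probability proportional to $\varphi_a$. By induction along the acyclic order, move $a$ is then used $\varphi_a$ times in expectation.

Both $\Ex[\hE]$ and $\Pr[t\in Z_j]$ are linear in $\varphi$, the latter because the pieces of a job are disjoint. Adding variables for the distributions of the deadlines, we obtain a linear program of polynomial size with optimum $\hV_\omega(S)$. We solve it exactly and draw a plan as above.

Round $C_j$ up to the next date. For each date $t>r_j$, Lemma~\ref{lem:sound} gives $\Pr[C_j>t]\le\Pr[t\in Z_j]\le\Pr[d_j>t]$. So the quantile coupling draws $d_j$, given $C_j$, with the prescribed distribution and with $d_j\ge C_j$.

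This coupling needs the distribution of $C_j$. We compute it from the bottom up, storing for each state the distribution of the depth and due date of the deepest acceptance of $j$ derived from that state. These probabilities are polynomials in the move probabilities, of degree at most the size of a derivation. They therefore have polynomial length.
\end{proof}

\textsc{Planned Cost Sharing} on $(S,\omega)$ implements an outcome of minimum value for the reported costs. It charges player $j\in S$ the amount
\[
b_j=\bar b_j\cdot\frac{\hE}{\Ex[\hE]},\qquad\text{where }\ \bar b_j=\hV_\omega(S)-\hV_\omega(S\setminus\{j\})-\Ex[f_j(d_j)] .
\]
For linear costs there is no randomness, and $b_j=\bar b_j$.

\begin{lemma}\label{lem:vcg}
\textsc{Planned Cost Sharing} is truthful in expectation and has the following properties.
\begin{enumerate}
\item[(a)] $V_\omega(S)\le\hV_\omega(S)\le(1+\delta)V_\omega(S)$.
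\item[(b)] In every run the charges are nonnegative and sum to at least $\omega E(d)$.
\item[(c)] The expected penalty of a truthful player $j$ is $\hV_\omega(S)-\hV_\omega(S\setminus\{j\})\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Ex[b_j]=\bar b_j$. So the expected penalty of player $j$ is the value of the chosen outcome, computed with the true cost of $j$ and the reports of the others, minus $\hV_\omega(S\setminus\{j\})$. Neither the latter term nor the set of outcomes depends on the report of $j$. Hence a truthful report is optimal.

The lower bound in (a) follows from Lemma~\ref{lem:compute}. For the upper bound, apply Theorem~\ref{thm:structure} to a minimizer $d^*$ of $V_\omega(S)$. For linear costs, $r_j+|Z_j|\le d_j^*$. For tabulated costs, the plan with the fixed deadlines $d^*$ is an outcome.

Now delete $j$ from every plan of the chosen outcome. By Lemma~\ref{lem:sound}(b),
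\[
\hV_\omega(S\setminus\{j\})\le\hV_\omega(S)-\Ex[f_j(d_j)]-\omega\Ex[e_j].
\]
Thus $\bar b_j\ge\omega\Ex[e_j]\ge0$, and $\sum_jb_j\ge\omega\hE\ge\omega E(d)$. This proves (b) and (c).
\end{proof}

Taking $S=N$, $\omega=1$ and $\delta=\eps$ already gives the first three properties of Theorem~\ref{thm:main}. For linear costs it does so without randomization.

\begin{corollary}\label{cor:det}
For linear costs and every $\eps>0$, there is a deterministic truthful polynomial time mechanism with effective social cost at most $(1+\eps)\OPT$, whose charges are nonnegative and cover the energy.
\end{corollary}

\section{Sampled cost sharing}

We now bound the charges from above. This requires a comparison between the optimal schedules of different sets of players.

\subsection{A common speed limit for all equilibria}

In the marginal cost sharing game of~\cite{DJV1}, a deadline vector is a pure Nash equilibrium if no player $j$ can decrease $f_j(d_j)+E(d)$ by changing $d_j$. In particular, every minimizer of $V_1(S)$ is an equilibrium of the game played by $S$.

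\begin{lemma}\label{lem:envelope}
Let $R\subseteq N$. Take finitely many pure Nash equilibria of marginal cost sharing games, each played by some subset of $R$. If $\sigma$ is the pointwise maximum of their speed functions, then $\int\sigma^\alpha\le c_1V_1(R)$, where $c_1$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Let $d^*$ be a minimizer of $V_1(R)$, with windows $I_j^*$ and job speeds $s_j^*$. Put $v_j=f_j(d^*_j)+w_j(s_j^*)^{\alpha-1}$, so that $\sum_jv_j=V_1(R)$. Let
\[
\rho=2^{\alpha/(\alpha-1)},\qquad\zeta=2^{-\alpha-4},\qquad g(\lambda)=|\{t:\sigma(t)>\lambda\}| .
\]
We use twice that a finite family of intervals has a subfamily with the same union which covers no point more than two times.

Fix $\lambda>0$. Let $A$ be the set of jobs that run at a speed above $\rho\lambda$ in at least one of the equilibria. Consider a maximal interval $J$ on which the speed of one equilibrium exceeds $\rho\lambda$. By Fact~\ref{fact:yds}, the jobs executed there belong to $A$ and are released in $J$. Their workload is at least $\rho\lambda|J|$. Such intervals cover $\{\sigma>\rho\lambda\}$, and hence
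\begin{equation}\label{eq:hot}
\rho\lambda\,g(\rho\lambda)\le2\sum_{j\in A}w_j .
\end{equation}

Call job $j$ \emph{heavy} if $v_j>w_j(\zeta\lambda)^{\alpha-1}$, and \emph{light} otherwise. A light job has $f_j(d_j^*)\le w_j\lambda^{\alpha-1}$ and $s_j^*\le\zeta\lambda$. In particular $|I^*_j|\ge w_j/s_j^*\ge2w_j/\lambda$.

We claim that $\sigma>\lambda$ on at least half of $I_j^*$, for every light $j\in A$. Otherwise $I_j^*$ contains a set of measure $w_j/\lambda$ on which $\sigma\le\lambda$. Take an equilibrium in which $j$ runs faster than $\rho\lambda$, and let $j$ deviate to $d_j^*$. Removing its old execution saves more than $w_j(\rho\lambda)^{\alpha-1}=2^\alpha w_j\lambda^{\alpha-1}$ energy. Executing it at rate $\lambda$ on that set adds at most $(2^\alpha-1)w_j\lambda^{\alpha-1}$. Its waiting cost grows by at most $w_j\lambda^{\alpha-1}$. The deviation is profitable, which is a contradiction.

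By the claim, the union of the windows $I_j^*$ of the light jobs of $A$ has measure at most $4g(\lambda)$. The schedule for $d^*$ executes these jobs within this union, at speeds of at most $\zeta\lambda$. So their workload is at most $4\zeta\lambda g(\lambda)$, and \eqref{eq:hot} becomes
\[
\rho\lambda\,g(\rho\lambda)\le8\zeta\lambda\,g(\lambda)+2\sum_{j\text{ heavy at }\lambda}w_j .
\]
Multiply by $\lambda^{\alpha-2}$ and integrate over $\lambda>0$. With $Y=\int\sigma^\alpha=\alpha\int_0^\infty\lambda^{\alpha-1}g(\lambda)\,d\lambda$, which is finite, we get
\[
\frac{2^{-\alpha}Y}{\alpha}\le\frac{2^{-\alpha-1}Y}{\alpha}+\frac{2\zeta^{1-\alpha}}{\alpha-1}\sum_jv_j .
\]
The lemma follows with $c_1=2^{\alpha+2}\zeta^{1-\alpha}\alpha/(\alpha-1)$.
\end{proof}

\begin{corollary}\label{cor:core}
Let $c_2=2^\alpha c_1$. For every $R$ and $\omega$ there are numbers $u_j\ge0$ with $\sum_{j\in R}u_j\le c_2V_\omega(R)$ such that
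\[
V_\omega(R)\le V_\omega(S)+\sum_{j\in R\setminus S}u_j\qquad\text{for all }S\subseteq R .
\]
\end{corollary}

\begin{proof}
Dividing the waiting costs by $\omega$, we may assume $\omega=1$. Apply Lemma~\ref{lem:envelope} to one minimizer for each subset of $R$. Let $d^*$ be the one for $R$, and let $x_j^*(t)$ be the rate of job $j$ in its schedule. Define
\[
u_j=f_j(d_j^*)+(2^\alpha-1)\int x_j^*\,\sigma^{\alpha-1}.
\]
Since $\sum_jx_j^*\le\sigma$, these numbers sum to at most $(1+(2^\alpha-1)c_1)V_1(R)\le c_2V_1(R)$. Add the jobs of $R\setminus S$, with deadlines $d_j^*$ and rates $x_j^*$, to the chosen schedule for $S$. For $x,y\in[0,\sigma]$ we have $(y+x)^\alpha-y^\alpha\le(2^\alpha-1)\sigma^{\alpha-1}x$. So the cost grows by at most $\sum_{j\in R\setminus S}u_j$.
\end{proof}

\subsection{The mechanism and its charges}

Put $\omega_0=1+\eps/4$ and $\omega_g=\Omega^g$ for $g\ge1$. Here $\Omega\ge2$ is an integer so large that $\sum_{g\ge0}\omega_g^{-1/(\alpha-1)}\le1$. Let $\kappa=\delta=\eps/(8\Omega)$.

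\textsc{Sampled Cost Sharing} starts with $R_0=N$. It does the following for $g=0,1,\dots$, as long as $R_g\ne\emptyset$.
\begin{enumerate}
\item Draw $k$ uniformly from $\{0,\dots,\lceil\kappa|R_g|\rceil-1\}$, and let $R_{g+1}$ be a uniformly random subset of $R_g$ of size $k$.
\item Give the players of $S_g=R_g\setminus R_{g+1}$ their deadlines and charges by running \textsc{Planned Cost Sharing} on $(S_g,\omega_g)$.
\end{enumerate}
At the end it executes a minimum energy schedule for all the deadlines. Since $|R_{g+1}|<\kappa|R_g|$, there are $O(\log n)$ rounds, and every weight used is at most $2n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time is polynomial by Lemma~\ref{lem:compute}. The groups $S_g$ do not depend on the reports, so truthfulness follows from Lemma~\ref{lem:vcg}. For linear costs the groups are the only random choices, so the mechanism is universally truthful.

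\paragraph{Cost recovery.}
Let $E_g$ be the minimum energy for the deadlines of group $S_g$ alone. Superposing these schedules, we get $E(d)\le\sum_g\omega_gE_g$ from \eqref{eq:holder}. By Lemma~\ref{lem:vcg}(b), the charges cover this amount.

\paragraph{Efficiency.}
Write $\OPT=\sum_jv_j$, as in the proof of Lemma~\ref{lem:envelope}. Restricting the optimal schedule to a set $R$ shows that $V_\omega(R)\le\omega\sum_{j\in R}v_j$. Since $\Pr[j\in R_g]\le\kappa^g$,
\begin{equation}\label{eq:groups}
\sum_g\Ex[V_{\omega_g}(R_g)]\le\Big(1+\frac\eps4+\sum_{g\ge1}(\eps/8)^g\Big)\OPT\le\Big(1+\frac\eps2\Big)\OPT .
\end{equation}
Given the groups, the expected effective social cost is at most $\sum_g\hV_{\omega_g}(S_g)$. By Lemma~\ref{lem:vcg}, each term is at most $\hV_{\omega_g}(R_g)\le(1+\delta)V_{\omega_g}(R_g)$. The ratio is thus at most $(1+\delta)(1+\eps/2)\le1+\eps$.

\paragraph{Overcharging.}
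Condition on $R_g=R\ne\emptyset$, and drop the index $\omega_g$. Let $n'=|R|$ and $M=\lceil\kappa n'\rceil$. Let $G_k$ be the average of $\hV(S)$ over the subsets $S\subseteq R$ of size $n'-k$. By Lemma~\ref{lem:vcg}(c), $G_k\ge G_{k+1}$, and the expected sum of the penalties in $S_g$ is
\[
\frac1M\sum_{k=0}^{M-1}(n'-k)(G_k-G_{k+1})\le\frac{n'}M\,(G_0-G_M).
\]
Lemma~\ref{lem:vcg}(a) gives $G_0\le(1+\delta)V(R)$. Together with Corollary~\ref{cor:core}, it also gives $G_M\ge V(R)-(M/n')\,c_2V(R)$. The expected sum of the penalties is therefore at most
\[
(\delta/\kappa+c_2)V(R)=(1+c_2)V(R).
\]
By \eqref{eq:groups}, the expected utilitarian social cost is at most $2(1+c_2)\OPT$.

It remains to compare $\OPT$ with the energy when the costs are linear. Halving all windows multiplies the minimum energy by at most $2^{\alpha-1}$; compare the shrinking lemma of~\cite{BMRS}. To see this, run each job at speed $2s_j$. The jobs whose new windows lie in $[x,y)$ had their old windows in $[x,2y-x)$. They now need time at most $y-x$, so the new deadlines can be met. Writing $F=\sum_jf_j(d_j)$, we conclude that
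\[
\OPT\le F/2+2^{\alpha-1}E(d)
\]
in every run. Since $\Ex[F]\le\frac32\OPT$, we get $\OPT\le2^{\alpha+1}\Ex[E(d)]$. The theorem follows with $c=2^{\alpha+2}(1+c_2)$.
\end{proof}

\subsection{Overcharging cannot be avoided}

\begin{theorem}\label{thm:lower}
Let $c\ge1$. Suppose that for all $n$, $B$ and $\eps>0$ there is a mechanism for linear costs that is truthful in expectation, has nonnegative charges, has expected effective social cost at most $(1+\eps)\OPT$, and satisfies $\Ex[\sum_jb_j]\le c\,\Ex[E(d)]$. Then $c\ge\alpha$.
\end{theorem}

\begin{proof}
Take $n$ jobs with workload $1$, all released at time $0$, and let $\beta=1-1/\alpha$. Up to a factor depending only on $\alpha$, the optimum is the minimum over all job orders of $\sum_k(\sum_{i\ge k}p_i)^\beta$, where the jobs are numbered in that order~\cite{DJV2,MV}. Let $O_n$ be the optimum when all priorities are $1$. It is proportional to $\sum_{k\le n}k^\beta$. Let $O(z)$ be the optimum when player $j$ has priority $z$ instead. Then $O(z)$ is increasing, and tends to $O_{n-1}$ as $z\to0$.

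Put $h=2^{-B}$ and $\eps=h^2$. Let $\phi(z)$ and $\pi(z)$ be the expected deadline and the expected penalty of player $j$ in the instance with priority $z$. For $z=2h,3h,\dots,1$, truthfulness and efficiency give
\[
\pi(z)-\pi(z-h)\ge h\phi(z)\ge O(z+h)-O(z)-\eps O_n .
\]
Summing, and using $\pi(h)\ge0$, we get $\pi(1)\ge O_n-O(2h)-hO_n$. So when all priorities are $1$, the expected utilitarian social cost is at least $n(O_n-O_{n-1})-o(1)$ as $B\to\infty$.

Let $F$ and $E$ be the expected waiting cost and the expected energy in this instance. Stretching time by a factor $x>1$ shows that $O_n\le xF+x^{1-\alpha}E$. Since $F+E\le(1+\eps)O_n$, we have $(x-x^{1-\alpha})E\le(x(1+\eps)-1)O_n$. Letting $B\to\infty$ and then $x\to1$ gives $\limsup E\le O_n/\alpha$. The expected utilitarian social cost is at most $F+cE\le(1+\eps)O_n+(c-1)E$. Hence
\[
\frac{n(O_n-O_{n-1})}{O_n}\le1+\frac{c-1}\alpha .
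\]
The left hand side tends to $1+\beta$ as $n\to\infty$, and so $c\ge\alpha$.
\end{proof}

\section{Final remarks}

\subsection{Returning the surplus}

The authors of~\cite{DJV2} also ask about giving the overcharged amount back to the players. When there are many players, this can be done exactly by making one of them the residual claimant, an idea of Faltings~\cite{Fal}.

Choose a player $z$ uniformly at random, and run \textsc{Planned Cost Sharing} on $(N\setminus\{z\},1)$. Then give $z$ the deadline that minimizes $f_z(d_z)+E(d)$. For tabulated costs we minimize over the dates, and for linear costs over the times $r_z+2^i\tau\le2T$ with integer $i\ge0$. Charge $z$ the possibly negative amount $E(d)-\sum_{j\ne z}b_j$. The charges now sum to exactly $E(d)$. The report of $z$ does not affect the deadlines or charges of the others, so the mechanism is truthful in the sense of Theorem~\ref{thm:main}. It runs in polynomial time when $\alpha$ is an integer, since the energies are then rational.

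Let $d^*$ be optimal for $N$. One of the deadlines offered to $z$ is at least $d_z^*$ and costs at most $2f_z(d_z^*)$. Add $z$ with its rate in the optimal schedule, and apply \eqref{eq:holder} with the weights $(1-\delta)^{1-\alpha}$ and $\delta^{1-\alpha}$, where $\delta<1$. Since $\Ex[v_z]=\OPT/n$, the expected effective social cost is at most
\[
\Big((1+\delta)(1-\delta)^{1-\alpha}+\frac{2+\delta^{1-\alpha}}n\Big)\OPT .
\]
For a suitable $\delta$, this is at most $(1+\eps)\OPT$ once $n$ exceeds a constant depending on $\alpha$ and $\eps$.

\subsection{Open questions}

Our constant $c$ is $2^{O(\alpha^2)}$ for $\alpha\ge2$, which is far from the lower bound $\alpha$. We do not know its best value. We also have no constant bound on the overcharging of the deterministic mechanism of Corollary~\ref{cor:det}. Finally, the degree of the running time grows very quickly with $1/\eps$, so a practical mechanism with these guarantees remains to be found.

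\end{document}
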